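# Causal Representation Learning from Logarithmically Many Dense Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning a linear latent causal graph from observational data typically require zeros in the mixing matrix, most often pure children. We show that independence of the mixing weights can replace these zeros, and that exponentially fewer observed than latent variables are then needed. We consider $h$ latent variables that are seen in one or more unpaired domains through unknown, dense, random mixing matrices. For stable models with distinct non-Gaussian errors, the marginal distributions determine the shared causal graph with high probability once each domain has on the order of $\log h/(\beta\gamma)^2$ variables. Here $\beta$ is the smallest edge weight, and $\gamma$ measures how much the mixing weights differ between domains or from a Gaussian. This number is optimal. The result extends to nonlinear mechanisms and nonlinear mixing when the errors are zero-inflated. In the linear model, polynomially many samples suffice in the worst case exactly when the number of observed variables is at least a fixed power of $h$.

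## 1 Introduction

Many systems are studied with several measurement technologies that cannot be applied to the same unit. In single-cell biology, each assay uses up the cells it measures, so each yields its own sample from the population. One would like to learn from such unpaired samples how the underlying biological processes influence each other.

Sturma et al. (2023) gave a linear theory for this problem. The latent variables satisfy $Z=AZ+\varepsilon$, and domain $e$ shows $X^e=G^eZ$. Independent component analysis (ICA) and a matching of the error distributions recover the overall mixing matrices
$$B^e=G^e(I-A)^{-1}.$$
To extract the graph of $A$, they require two partial pure children for each shared latent variable. They also point out that some restriction is unavoidable, since any other matrix $A'$ explains the same data with mixing $B^e(I-A')$. This leaves out measurements that respond to all latent variables at once. It also leaves out systems with more latent than observed variables.

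In this paper, we treat both cases. Our restriction is that the weights with which different latent variables act on an observed variable are independent. Priors of this form, with one variance for each latent variable and domain, are used in multi-omics factor analysis (Klami et al., 2015; Argelaguet et al., 2018). We do not assume that the weights or their distributions are known. Our main contributions are:

1. We identify the shared graph, including all edge directions, from $O(\log h/(\beta\gamma)^2)$ observed variables per domain, and we prove a matching lower bound. No pure children, interventions or faithfulness are needed.
2. We extend this result to nonlinear mechanisms and nonlinear, non-injective mixing when the errors are zero-inflated.
3. We show that $h^{O(\log h/\log d)}$ samples and operations suffice with $d$ observed variables. The exponent is optimal up to constants.

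The main idea is to read $B^e$ as a data set with one observation per row. Each row satisfies a linear structural equation model on the *reversed* latent graph, and the mixing weights are the errors of that model. Observed variables thus play the role of samples, and domains play the role of environments. Since a sparse graph can be learned from logarithmically many samples, logarithmically many observed variables suffice. This holds even though the values of the latent variables cannot be reconstructed.

Section 2 defines the model and Section 3 recovers the matrices $B^e$. Section 4 identifies the graph. Section 5 treats nonlinear models and Section 6 finite samples. All proofs are in the Appendix.

**Multi-domain Integration.** Timilsina et al. (2024) identify the shared subspace of unpaired linear mixtures without independent components. Xu et al. (2026) identify dependent components when the domains rescale the latent variables and have a common mixing matrix. In our setup the mixing matrices are unrelated and need not be injective.

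**Latent Structure Discovery.** Observational results use pure children (Silva et al., 2006; Xie et al., 2020) or weaker conditions on the zero pattern (Anandkumar et al., 2013; Adams et al., 2021). Dai et al. (2026) characterize which linear non-Gaussian latent graphs are distributionally equivalent. Under unrestricted dense mixing all latent graphs are equivalent, so no condition on zero patterns can give our result. Dense mixing has been handled with interventions or changing latent distributions (Squires et al., 2023; Lee et al., 2026; Ng et al., 2026). Leyes Carreno et al. (2024) allow more latent than observed variables, given a perfect intervention on each latent variable. Dasarathy et al. (2015) recover sparse covariance matrices from a *known* random compression.

**Random Mixing.** Janzing et al. (2010) infer causal direction from the genericity of a linear map. Gresele et al. (2021) and Ghosh et al. (2023) study mixing functions with orthogonal Jacobian columns, and Nguyen and Fu (2025) use the spread of the Jacobian rows. Closest to us, Rohe and Zeng (2023) show that independent leptokurtic coefficients fix the rotation in factor analysis. With many more observed than latent variables, their method could be followed by ordinary causal discovery. That route uses the column space of $G^e$, which is uninformative if $d_e\le h$ or if the weights are Gaussian.

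**Notation.** We write $[n]=\{1,\dots,n\}$. For a matrix $Y$, $Y_j$ is its $j$-th column, $Y^+$ its pseudoinverse, and $\|Y\|_{\max}$ its largest absolute entry. The $j$-th unit vector is $\mathbf e_j$, and $\kappa_p$ is the $p$-th cumulant. The letters $C,c$ and the notation $O(\cdot)$ refer to positive constants that depend only on the bound $K$ introduced in Section 4.

## 2 Setup

Let $\mathcal G$ be a directed acyclic graph on $\mathcal H=[h]$. The latent variables satisfy
$$Z=AZ+\varepsilon,$$
where $a_{ij}\ne0$ if and only if $j\to i$ is an edge. The errors $\varepsilon_j$ are independent with mean zero. Put $W=I-A$ and $M=W^{-1}$.

Domain $e\in[m]$ depends on a set $S_e\subseteq\mathcal H$ through
$$X^e=G^eZ+\xi^e\in\mathbb R^{d_e}.$$
The columns of $G^e$ outside $S_e$ are zero. The noise $\xi^e$ is centered Gaussian and independent of $\varepsilon$, with an unknown covariance that may vanish. We observe the distribution of each $X^e$ for the realized matrix $G^e$, and nothing about the joint distribution of different domains.

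We assume that the sets $S_e$ cover $\mathcal H$ and are *ancestral*, meaning that they contain the parents of their elements. The *shared nodes* are $\mathcal L=\bigcap_eS_e$. This includes the $m$-domain graphs of Sturma et al. (2023). It also permits edges from shared to domain-specific nodes, and nodes that appear in only some domains. For $m=1$ we have $\mathcal L=\mathcal H$.

Our target is the set of all edges that leave a node of $\mathcal L$, which contains the shared graph $\mathcal G_{\mathcal L}$. We first recover the matrices $B^e=G^eM$. As $S_e$ is ancestral, $B^e_j=0$ for $j\notin S_e$.

## 3 Overall Mixing Matrix

This step combines the simultaneous diagonalization used in overcomplete ICA (Harshman, 1970; Goyal et al., 2014) with the matching idea of Sturma et al. (2023). Fix an order $r\geq1$.

**(C1)** (Different errors.) The cumulants $\kappa_{2r}(\varepsilon_j)$ and $\kappa_{2r+1}(\varepsilon_j)$ exist and are nonzero. With
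$$t_j=\kappa_{2r+1}(\varepsilon_j)/\kappa_{2r}(\varepsilon_j),\qquad \omega_j=\kappa_{2r}(\varepsilon_j)\,t_j^{-2r},$$
the numbers $\omega_1,\dots,\omega_h$ are distinct.

The label $\omega_j$ does not change when $\varepsilon_j$ is rescaled. Centered Poisson errors with distinct rates satisfy (C1) at every order, and so do centered gamma errors with distinct shapes.

> **Algorithm 1: RecoverMixing**
>
> 1. In each domain, flatten the cumulant tensor of order $2r$ to a $d_e^r\times d_e^r$ matrix $T_0$. For $v\in[d_e]$, obtain $T_v$ in the same way from the tensor of order $2r+1$ with last index $v$.
> 2. Put $N_v=T_vT_0^+$ and draw a standard Gaussian vector $\theta$.
> 3. For each nonzero eigenvalue of $\sum_v\theta_vN_v$, with spectral projector $\Pi$, record the column $b=(\operatorname{tr}\Pi N_v)_v$ and the label $\operatorname{tr}(\Pi T_0)/\|b\|^{2r}$.
> 4. Create one node for each distinct label. Give it a zero column in the domains where its label is absent.

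**Proposition 3.1.** *Assume (C1), and assume that for each $e$ the tensors $(B^e_j)^{\otimes r}$, $j\in S_e$, are linearly independent. Then Algorithm 1 almost surely returns $h$, the sets $S_e$ and the matrices $B^e\operatorname{diag}(t_1,\dots,t_h)$, up to one common relabeling of the nodes. The independence holds if $r\ge h$ and the columns $B^e_j$, $j\in S_e$, are nonzero and pairwise non-collinear.*

## 4 Identifiability of the Causal Graph

It remains to find the graph from the matrices $B^e$, which are known up to a common scaling of the columns. The identity $B^e=B^eA+G^e$ says that corresponding rows $b$ of $B^e$ and $g$ of $G^e$ satisfy
$$b_j=\sum_{i:\,j\to i}a_{ij}b_i+g_j,\qquad j\in\mathcal H. \tag{1}$$
This is a structural equation model on the reversed graph.

**Example 4.1.** For a single edge $1\to2$ with weight $a$, we have $b_2=g_2$ and $b_1=ab_2+g_1$. Let $g_1,g_2$ be independent with variances $\lambda_1^e,\lambda_2^e$. Regressing $b_1$ on $b_2$ gives the slope $a$ in every domain. The opposite regression gives $a\lambda_2^e/(\lambda_1^e+a^2\lambda_2^e)$. This depends on the domain unless $\lambda^e_1/\lambda^e_2$ is constant.

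Call $j\to i$ a *cover edge* if there is no other directed path from $j$ to $i$. Fix $K\ge2$ and $\beta,\gamma\in(0,1]$.

**(C2)** (Stability.) We have $m\le K$. The absolute row and column sums of $W$ and $M$ are at most $K$. Every edge satisfies $|a_{ij}|\ge\beta$.

**(C3)** (Independent weights.) The rows of each $G^e$ are independent and identically distributed. Their entries $g_i$, $i\in S_e$, are independent, with mean zero, variance $\lambda_i^e\ge1/K$ and $\mathbb Eg_i^8\le K$. We write $\tau_i^e=\kappa_4(g_i)$, and put $\lambda_i^e=\tau_i^e=0$ for $i\notin S_e$.

**(C4)** (Separation.) For each cover edge $j\to i$ of $\mathcal G_{\mathcal L}$, at least one of the following holds:

- (a) $|\lambda_i^e\lambda_j^f-\lambda_i^f\lambda_j^e|\ge\gamma$ for some domains $e,f$;
- (b) $\max\{|\tau_i^e|,|\tau_j^e|\}\ge\gamma$ for some domain $e$.

The norm bounds in (C2) hold with a constant $K$ if degree, depth and weights are bounded. They hold at any depth if the absolute row and column sums of $A$ are at most $1-1/K$. Condition (C4) allows Gaussian weights if the domains emphasize the latent variables differently. Appendix B gives the exact condition that replaces (C4) when there are infinitely many observed variables.

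For a row $b=M^\top g$ of $B^e$, define
$$
\begin{aligned}
Q_e&=\operatorname{Cov}(b)=M^\top\operatorname{diag}(\lambda_i^e)M,\qquad Q_0=\textstyle\sum_eQ_e,\\
Q_{(e,k)}&=\big(\operatorname{cum}(b_s,b_t,b_k,b_k)\big)_{s,t}=M^\top\operatorname{diag}(\tau_i^eM_{ik}^2)M,\qquad k\in\mathcal H.
\end{aligned}\tag{2}
$$
All these matrices have the form $Q_q=M^\top\Lambda_qM$ with $\Lambda_q=\operatorname{diag}(\lambda_{q,i})$. Joint diagonalization of such families is classical (Cardoso and Souloumiac, 1993; Pham and Cardoso, 2001) and has been used for causal discovery (Rothenhäusler et al., 2015). With $d_e\ll h$ rows, however, we can estimate the matrices only entry by entry. We therefore use acyclicity to find one column of $W$ at a time, as in Shimizu et al. (2011) and Wang and Drton (2020). The linear program below is modeled on Cai et al. (2011).

> **Algorithm 2: RecoverGraph**
>
> *Input:* matrices $\widehat Q_q$, the set $\mathcal L$, and a radius $K$.
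>
> Set $F=\mathcal H\setminus\mathcal L$ and repeat until $F=\mathcal H$:
>
> 1. For each $j\notin F$, let $u=u^{(j)}$ minimize $\|(\widehat Q_0u)_F\|_\infty$ subject to $u_j=1$, $\operatorname{supp}u\subseteq F\cup\{j\}$ and $\|u\|_1\le K$.
> 2. Give $j$ the score
> $$s_j=\|(\widehat Q_0u)_F\|_\infty+\max_q\big\|(\widehat Q_0u)_j\,\widehat Q_qu-(\widehat Q_qu)_j\,\widehat Q_0u\big\|_\infty .$$
> 3. For a node $j$ of smallest score, set $\widehat A_j=\mathbf e_j-u^{(j)}$ and add $j$ to $F$.

The score checks whether the vectors $\widehat Q_qu$ are all parallel. The next lemma shows that cancellations between paths cannot make a wrong node pass this check.

**Lemma 4.2.** *Assume (C2). Let $Q_q=M^\top\Lambda_qM$ be any finite family with $|\lambda_{q,i}|\le K$ and $\lambda_{0,i}\ge1/K$. Suppose that every cover edge $j\to i$ of $\mathcal G_{\mathcal L}$ satisfies*
$$\max_q\left|\frac{\lambda_{q,i}}{\lambda_{0,i}}-\frac{\lambda_{q,j}}{\lambda_{0,j}}\right|\ge\gamma. \tag{3}$$
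*If $\max_q\|\widehat Q_q-Q_q\|_{\max}\le\mu\le c\beta\gamma$, then Algorithm 2 gives $\|\widehat A_j-A_j\|_\infty\le C\mu$ for all $j\in\mathcal L$. The constants $C$ and $1/c$ are polynomial in $K$.*

The *full procedure* takes $r,K,\beta$ and a level $\delta\in(0,1/2)$.

1. Run Algorithm 1.
2. Split the rows of each recovered matrix into $N$ blocks of size $\lfloor d_e/N\rfloor$, where $N$ is the smallest odd integer above $8\log(2mh^3/\delta)$. Estimate each moment that enters (2) by the median of its block means.
3. Rescale the columns so that $\widehat Q_0$ has unit diagonal, and recompute the estimates.
4. Run Algorithm 2 with radius $C_0$, and keep the edges with $|\widehat a_{ij}|>\beta/(2C_0)$. Here $C_0$ is a fixed power of $K$.

**Theorem 4.3.** *Assume (C2)–(C4) and*
$$d:=\min_ed_e\ \ge\ C\,\frac{\log(h/\delta)}{\beta^2\gamma^2},$$
*where $C$ is polynomial in $K$. With probability at least $1-\delta$ over the mixing matrices, the following holds for all errors that satisfy (C1) at an order $r\ge h$.*

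*From the marginal distributions, the full procedure recovers exactly the edges that leave $\mathcal L$, up to relabeling of the nodes. In particular it recovers $\mathcal G_{\mathcal L}$. The estimated weights are within $C\sqrt{\log(h/\delta)/d}$ of those of $D^{-1}AD$, for a diagonal matrix $D$ with $1/C\le|D_{jj}|\le C$.*

The matrix $D$ reflects the arbitrary units of the latent variables. There is also a version without randomness, which gives identifiability in the usual sense.

**Corollary 4.4.** *Assume (C1) at an order $r\ge h$, and (C2). Let $\lambda_i^e:=\|G_i^e\|^2\in[1/K,K]$ for $i\in S_e$, and let (C4a) hold for every cover edge of $\mathcal G_{\mathcal L}$. Suppose that $|\langle G_i^e,G_j^e\rangle|\le c\beta\gamma$ for all $e$ and all $i\ne j$. Then two models with these properties and the same marginal distributions have the same shared graph, up to relabeling.*

The dependence on $h$, $\beta$ and $\gamma$ in Theorem 4.3 cannot be improved.

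**Theorem 4.5.** *Let $K$ exceed a suitable absolute constant, $m=2$, $\beta\le1/8$, and let $h$ be divisible by three. Fix any error distributions. If*
$$d_1,d_2\le\frac{\log(h/3)}{30\,\beta^2\gamma^2},$$
*then for every procedure based on the marginal distributions there is a model satisfying (C2)–(C4) for which the procedure misses the isomorphism type of $\mathcal G_{\mathcal L}$ with probability at least $1/4$.*

**Remark 4.6.** The observed variables may be spread over very small domains. Suppose that $S_e=\mathcal H$ for all $e$, and that all rows in all domains are independent with one common law, which has a density and satisfies (C3) and (C4b). For $d_e\ge2$ the columns of $B^e$ are almost surely pairwise non-collinear. Algorithm 1 then aligns the domains, and the stacked matrix can be treated as a single domain. For fixed $K,\beta,\gamma$, the graph on $h$ nodes is thus determined with high probability by $O(\log h)$ unpaired *bivariate* distributions.

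## 5 Nonlinear Models

Equation (1) is an instance of the chain rule, so it applies whenever the Jacobian of the map from errors to observations can be found at one point. This is possible when each error vanishes with positive probability, as in models with few root causes (Misiakos et al., 2023). Let
$$Z_j=f_j(Z_{\mathrm{pa}(j)})+\varepsilon_j,\qquad X^e=g^e(Z_{S_e})+\xi^e,$$
with real analytic $f_j$ and $g^e$. Write $\Phi^e(\varepsilon_{S_e})=g^e(Z_{S_e})$, and let $z^*$ be the value of $Z$ at $\varepsilon=0$. In this section the errors are not centered.

**(N1)** The error $\varepsilon_j$ is zero with probability $1-\pi_j$. Otherwise it has a density that is positive on $(0,1)$ and zero elsewhere. The numbers $\pi_j\in(0,1)$ are distinct.

**(N2)** Each $\Phi^e$ is injective on the star $\{t\mathbf e_j:t\in[0,1],\,j\in S_e\}$.

**Theorem 5.1.** *Let the functions $g^e$ be random. Assume (N1), and assume (N2) almost surely. Suppose that the Jacobians $A=Df(z^*)$ and $G^e=Dg^e(z^*)$ satisfy (C2)–(C4), and that $d$ is as in Theorem 4.3. Then, with probability at least $1-\delta$, the marginal distributions determine all edges that leave $\mathcal L$, up to relabeling.*

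**Example 5.2.** Let the coordinates of $g^e$ be independent Gaussian processes with a squared exponential kernel that has one length scale for each latent variable and domain. This is the prior of manifold relevance determination (Damianou et al., 2012). The sample paths are analytic. Their partial derivatives at $z^*$ are independent Gaussians, with variances proportional to the inverse squared length scales. So (C4a) asks that the two ends of a cover edge have length scales that are not proportional across domains.

## 6 Finite Samples

We return to the linear model, with $d_e=d$ and $n$ independent observations per domain. We need a quantitative form of (C1).

**(C5)** The weights satisfy $\mathbb E\exp(g_i^2/K^2)\le2$, and the errors satisfy $\|\varepsilon_j\|_{L^p}\le Kp$ for all $p\ge1$. The noise variances are at most $h^K$. Moreover, $h^{-K}\le|t_j|\le h^K$, and $|\omega_j|,\ |\omega_i-\omega_j|\ge h^{-Kr}$ for $i\ne j$.

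Centered Poisson errors with rates $1+j/h$ meet these requirements at every order.

**Theorem 6.1.** *Let $h\ge C$ and $\max\{\log^4h,\ C\log h/(\beta\gamma)^2\}\le d\le h$. Assume (C1)–(C5) with $r=1+\lceil3\log h/\log d\rceil$. Then an empirical version of the full procedure recovers all edges that leave $\mathcal L$ with probability at least $1-C/h$. It uses $h^{O(\log h/\log d)}$ samples and operations.*

**Theorem 6.2.** *There is a family of one-domain models that satisfies (C1)–(C5) at every order, with absolute constants $K,\beta,\gamma$, and has the following property. If $d\ge2$ and*
$$1\le n\le h^{\frac{\log h}{16\log d}-3},$$
*then, for a uniformly drawn member of the family, every estimator finds the isomorphism type of the graph with probability $o(1)$ as $h\to\infty$.*

For every fixed $\alpha\in(0,1]$, a latent graph on $h$ nodes can therefore be learned in polynomial time from $h^\alpha$ observed variables. If $d=h^{o(1)}$, polynomially many samples do not suffice in general, although the graph remains identifiable down to $d\asymp\log h$. Anderson et al. (2014) previously used Poisson sources to show that low-dimensional overcomplete ICA can need very many samples. Theorem 6.2 concerns the graph and holds for random mixing matrices.

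## 7 Discussion

A dense mixing matrix with independent weights carries enough information to determine the latent causal graph. The required number of observed variables is logarithmic in the number of latent ones, and compression is paid for in samples. Several domains can also achieve what one cannot. With Gaussian weights, one domain never determines a nonempty graph (Proposition B.1), while two unpaired domains that emphasize the latent variables differently do.

The assumption on the weights is substantive. If two latent variables act on the observations in systematically similar ways, this similarity will be read as a causal connection. Corollary 4.4 shows how much of it is tolerated. We recover the graph and its weights, but not the latent values of individual observations. The nonlinear result needs an atom in each error distribution and has no finite-sample counterpart here. Cyclic graphs and large total effects are natural directions for future work.

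## References

- Adams, J., Hansen, N., Zhang, K. (2021). Identification of partially observed linear causal models. *NeurIPS*.
- Anandkumar, A., Hsu, D., Javanmard, A., Kakade, S. (2013). Learning linear Bayesian networks with latent variables. *ICML*.
- Anderson, J., Belkin, M., Goyal, N., Rademacher, L., Voss, J. (2014). The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. *COLT*.
- Argelaguet, R., et al. (2018). Multi-omics factor analysis. *Molecular Systems Biology* 14.
- Cai, T., Liu, W., Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106.
- Cardoso, J.-F., Souloumiac, A. (1993). Blind beamforming for non-Gaussian signals. *IEE Proceedings F* 140.
- Dai, H., Albrecht, I., Spirtes, P., Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models. arXiv:2603.04780.
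- Damianou, A., Ek, C. H., Titsias, M., Lawrence, N. (2012). Manifold relevance determination. *ICML*.
- Dasarathy, G., Shah, P., Bhaskar, B. N., Nowak, R. (2015). Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Trans. Inf. Theory* 61.
- Ghosh, S., Gresele, L., von Kügelgen, J., Besserve, M., Schölkopf, B. (2023). Independent mechanism analysis and the manifold hypothesis. Preprint.
- Goyal, N., Vempala, S., Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. *STOC*.
- Gresele, L., von Kügelgen, J., Stimper, V., Schölkopf, B., Besserve, M. (2021). Independent mechanism analysis, a new concept? *NeurIPS*.
- Harshman, R. (1970). Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics* 16.
- Janzing, D., Hoyer, P., Schölkopf, B. (2010). Telling cause from effect based on high-dimensional observations. *ICML*.
- Kagan, A., Linnik, Y., Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
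- Klami, A., Virtanen, S., Leppäaho, E., Kaski, S. (2015). Group factor analysis. *IEEE Trans. Neural Netw. Learn. Syst.* 26.
- Lee, I., Jin, T., Aragam, B. (2026). Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Leyes Carreno, P., Meroni, C., Seigal, A. (2024). Linear causal disentanglement via higher-order cumulants. Preprint.
- Misiakos, P., Wendler, C., Püschel, M. (2023). Learning DAGs from data with few root causes. *NeurIPS*.
- Ng, I., Xie, S., Dong, X., Spirtes, P., Zhang, K. (2026). Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800.
- Nguyen, H.-S., Fu, X. (2025). Diverse influence component analysis. *NeurIPS*.
- Pham, D.-T., Cardoso, J.-F. (2001). Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.* 49.
- Rohe, K., Zeng, M. (2023). Vintage factor analysis with Varimax performs statistical inference. *JRSS B* 85.
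- Rothenhäusler, D., Heinze, C., Peters, J., Meinshausen, N. (2015). backShift: learning causal cyclic graphs from unknown shift interventions. *NeurIPS*.
- Shimizu, S., et al. (2011). DirectLiNGAM. *JMLR* 12.
- Silva, R., Scheines, R., Glymour, C., Spirtes, P. (2006). Learning the structure of linear latent variable models. *JMLR* 7.
- Squires, C., Seigal, A., Bhate, S., Uhler, C. (2023). Linear causal disentanglement via interventions. *ICML*.
- Sturma, N., Squires, C., Drton, M., Uhler, C. (2023). Unpaired multi-domain causal representation learning. *NeurIPS*.
- Timilsina, S., Shrestha, S., Fu, X. (2024). Identifiable shared component analysis of unpaired multimodal mixtures. *NeurIPS*.
- Wang, Y. S., Drton, M. (2020). High-dimensional causal discovery under non-Gaussianity. *Biometrika* 107.
- Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT* 13.
- Xie, F., et al. (2020). Generalized independent noise condition for estimating latent variable causal graphs. *NeurIPS*.
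- Xu, D., Parkkonen, L., Magliacane, S., Hyvärinen, A. (2026). Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330.

## A Proofs

### Proof of Proposition 3.1

Fix a domain and put $\tilde b_j=t_jB_j^e$. Let $V$ have the columns $\tilde b_j^{\otimes r}$, $j\in S_e$. Gaussian noise does not affect cumulants of order above two. The hypothesis is used only with $r\ge2$ when noise is present (for $h=1$ we also take $r\geq 2$), and we assume this. For $p\in\{2r,2r+1\}$, the cumulant tensor of order $p$ then equals $\sum_j\omega_j\tilde b_j^{\otimes p}$. Hence
$$T_0=V\operatorname{diag}(\omega_j)V^\top,\qquad T_v=V\operatorname{diag}(\omega_j\tilde b_{vj})V^\top,\qquad N_v=V\operatorname{diag}(\tilde b_{vj})V^+ .$$
The vectors $\tilde b_j$ are distinct and nonzero, so almost surely the same is true of the numbers $\langle\theta,\tilde b_j\rangle$. The spectral projectors are then $\Pi_j=V\mathbf e_j\mathbf e_j^\top V^+$. They satisfy
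$$\operatorname{tr}\Pi_jN_v=\tilde b_{vj},\qquad \operatorname{tr}\Pi_jT_0=\omega_j\|\tilde b_j\|^{2r}.$$
Neither $\omega_j$ nor $t_j$ depends on the domain, so the matching is correct by (C1).

For the last claim, fix $j$. For each $i\ne j$ choose a linear form that vanishes at $B_i^e$ but not at $B_j^e$. Multiply these forms, and pad the product with a power of $\langle B_j^e,\cdot\rangle$. The result is a homogeneous polynomial of degree $r$ that vanishes at every column except $B_j^e$. This proves linear independence. ∎

### Proof of Lemma 4.2

We show by induction that $F$ stays closed under descendants. This is true initially because $\mathcal L$ is ancestral. Let $R=\mathcal H\setminus F$. Then $M_{R,F}=0$ and $(M_{F,F})^{-1}=W_{F,F}$.

Fix $j\in R$, and put $u=u^{(j)}$ and $x=Mu$. Then $Q_qu=M^\top\Lambda_qx$. The entries of this vector are $O(1)$ and differ from those of $\widehat Q_qu$ by at most $K\mu$. Since $u_R=\mathbf e_j$, we have
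$$x_R=M_{R,j},\qquad x_j=1. \tag{4}$$
Moreover, $(Q_0u)_F=M_{F,F}^\top(\Lambda_0x)_F$, which gives
$$\|x_F\|_\infty\le K^2\|(Q_0u)_F\|_\infty\le K^2\big(\|(\widehat Q_0u)_F\|_\infty+K\mu\big). \tag{5}$$

*Case 1: all children of $j$ lie in $F$.* The column $W_j$ is feasible, and $Q_0W_j=\lambda_{0,j}M^\top\mathbf e_j$ vanishes on $F$. So the minimum in Step 1 is at most $K\mu$. All descendants of $j$ lie in $F$, so (4) and (5) give $\|x-\mathbf e_j\|_\infty=O(\mu)$. Therefore, entrywise,
$$u=W_j+O(\mu),\qquad \widehat Q_qu=\lambda_{q,j}M^\top\mathbf e_j+O(\mu).$$
The leading terms cancel in the score, and $s_j=O(\mu)$.

*Case 2: $j$ has a child in $R$.* Let $i$ be the first such child in a topological order. Then $j\to i$ is a cover edge. Indeed, a longer path would start with a child of $j$ that precedes $i$, and this child would lie in $R$ because $R$ is ancestral. By (4), $x_i=M_{ij}=a_{ij}$.

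Put $\alpha_q=(Q_qu)_j$. By (4) and (5),
$$\alpha_0=\sum_{k\in R}\lambda_{0,k}M_{kj}^2+\sum_{k\in F}M_{kj}\lambda_{0,k}x_k\ \ge\ \frac1K-O(s_j+\mu).$$
So either $s_j+\mu\ge c$, or $\alpha_0\ge1/(2K)$. Suppose the latter. The definition of the score gives
$$\|\alpha_0Q_qu-\alpha_qQ_0u\|_\infty=O(s_j+\mu).$$
Multiplying by $W^\top$ and dividing the $k$-th entry by $\alpha_0\lambda_{0,k}$, we obtain
$$|x_k|\,\left|\frac{\lambda_{q,k}}{\lambda_{0,k}}-\frac{\alpha_q}{\alpha_0}\right|=O(s_j+\mu)\qquad\text{for all }k\text{ and }q.$$
Apply this with $k=j$ and $k=i$, and use (3) and $\beta\le|a_{ij}|\le K$. This gives $\beta\gamma=O(s_j+\mu)$. In both alternatives, $s_j+\mu\ge c\beta\gamma$.

If $\mu/(\beta\gamma)$ is small enough, every node of Case 1 has a smaller score than every node of Case 2. A sink of the subgraph on $R$ falls under Case 1. Hence the selected node falls under Case 1, its column has error $O(\mu)$, and $F$ remains closed under descendants. All constants arose from a bounded number of sums and products of powers of $K$. ∎

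### Proof of Theorem 4.3

*Estimation.* First consider the estimates computed from the unscaled matrices $B^e$. By Minkowski's inequality, the entries of a row satisfy $\|b_s\|_{L^8}\le K^2$. The matrices (2) are polynomials in at most $2mh^3$ moments of the forms $\mathbb Eb_sb_t$ and $\mathbb Eb_sb_tb_k^2$. Each of these products has variance $O(1)$.

By Chebyshev's inequality, a block mean is within $C\sqrt{N/d}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median is this close with probability at least $1-e^{-N/8}$. A union bound gives an event of probability at least $1-\delta$ on which
$$\max_q\|\widehat Q_q-Q_q\|_{\max}\le\mu:=C\sqrt{\log(h/\delta)/d}. \tag{6}$$
We work on this event. The assumption on $d$ makes $\mu/(\beta\gamma)$ as small as needed.

*Recovery of the columns.* The restriction of $Q_e$ to $S_e$ is $M_{S_e,S_e}^\top\operatorname{diag}(\lambda^e_i)M_{S_e,S_e}$. Since $(M_{S_e,S_e})^{-1}=W_{S_e,S_e}$ has spectral norm at most $K$, the eigenvalues of this restriction are at least $K^{-3}$. By (6), the principal minors of $\widehat Q_e$ of sizes one and two within $S_e$ are positive.

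A median of an odd number of values commutes with multiplication by any real number. So a zero column or two collinear columns of $B^e$ would make one of these minors vanish. Proposition 3.1 therefore applies.

*Separation.* Let $j\to i$ be a cover edge of $\mathcal G_{\mathcal L}$, and put $\rho_{q,k}=\lambda_{q,k}/\lambda_{0,k}$. Under (C4a), the numbers $\rho_{e,k}$ lie in $[0,1]$, and so
$$c\gamma\le|\rho_{e,i}\rho_{f,j}-\rho_{f,i}\rho_{e,j}|\le|\rho_{e,i}-\rho_{e,j}|+|\rho_{f,i}-\rho_{f,j}|.$$
Under (C4b), consider $q=(e,i)$ and $q=(e,j)$. Since $M_{ji}=0$ and $M_{ij}=a_{ij}$, the corresponding differences in (3) are
$$\Delta_1=\frac{|\tau_i^e|}{\lambda_{0,i}},\qquad \Delta_2=\left|\frac{\tau_i^ea_{ij}^2}{\lambda_{0,i}}-\frac{\tau_j^e}{\lambda_{0,j}}\right|.$$
Thus $|\tau_j^e|/\lambda_{0,j}\le\Delta_2+K^2\Delta_1$, and $\max\{\Delta_1,\Delta_2\}\ge c\gamma$. In both cases, (3) holds with $c\gamma$ in place of $\gamma$.

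*Rescaling.* By equivariance of the median, Step 3 of the procedure removes the factors $|t_j|$. It produces $B^eD$ with $D_{jj}=\pm(\widehat Q_0)_{jj}^{-1/2}$. As $1/K\le(Q_0)_{jj}\le K^4$, the entries of $D$ and $D^{-1}$ are at most $2K^2$ in absolute value.

Now $B^eD=(G^eD)(D^{-1}MD)$, so the rescaled model has the coefficient matrix $D^{-1}AD$. Its estimated matrices are $D\widehat Q_qD$, with an extra factor $D_{kk}^2$ when $q=(e,k)$. The population matrices transform in the same way. Hence Lemma 4.2 applies with parameters $C_0$, $\beta/C_0$, $\gamma/C_0$ and $C_0\mu$, for a fixed power $C_0$ of $K$. The resulting error is $O(\mu)<\beta/(2C_0)$, so thresholding returns exactly the true edges. ∎

### Proof of Corollary 4.4

Use only the matrices $\widehat Q_e=(B^e)^\top B^e=M^\top(G^e)^\top G^eM$ and their sum. By (C2),
$$\|\widehat Q_e-Q_e\|_{\max}\le K^2\max_{i\ne j}|\langle G_i^e,G_j^e\rangle|.$$
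This replaces (6), and the rest of the preceding proof is unchanged. One procedure thus returns the correct graph for every model in the class. ∎

### Proof of Theorem 4.5

Take $S_1=S_2=\mathcal H$, no noise, and independent Gaussian weights. Split the nodes into $J=h/3$ triples $(u,j,i)$. In each triple, $u\to j$ has weight one and $(\lambda_u^1,\lambda_u^2)=(3,1)$. Put
$$a=2\beta,\qquad a'=\frac{a}{1+a^2},\qquad v_1=1+a^2,\qquad v_2=v_1+\gamma.$$
A triple is of one of two kinds.

- A *chain* has the edge $j\to i$ with weight $a$, and variances $\lambda_i^e=1$ and $\lambda_j^e=v_e-a^2$.
- A *collider* has the edge $i\to j$ with weight $a'\geq\beta$, and variances $\lambda_j^e=v_e$ and $\lambda_i^e=1-a'^2v_e$.

In both kinds, $\lambda_i^1\lambda_j^2-\lambda_i^2\lambda_j^1=\gamma$, and the corresponding quantity for $u\to j$ is at least $2$ in absolute value. All variances lie in $[1/2,3]$. So (C2)–(C4) hold with an absolute constant $K$.

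By (1), the conditional law of $b_u$ given $(b_i,b_j)$ is the same for both kinds. The pair $(b_i,b_j)$ is centered Gaussian with variances $(1,v_e)$. Its covariance is $a$, except for a collider in domain 2, where it is $a+a'\gamma$.

Let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices of this pair in domain 2 for a chain and for a collider. Put $\Delta=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. As $\Sigma_0\succeq\frac34I$, we have $\|\Delta\|\le\frac83\beta\gamma\le\frac13$. The likelihood ratio of one row has second moment
$$\det(I-\Delta^2)^{-1/2}\le e^{2\|\Delta\|^2}\le e^{15\beta^2\gamma^2}.$$

Let $P_0$ be the law of $(B^1,B^2)$ when all triples are chains. Let $P_1$ be its law when one uniformly chosen triple is a collider. The likelihood ratios of different triples are independent under $P_0$, so
$$\chi^2(P_1,P_0)\le J^{-1}e^{15d_2\beta^2\gamma^2}\le J^{-1/2}.$$
The total variation distance is therefore at most $1/2$, and the two error probabilities of any test sum to at least $1/2$. The marginal distributions are functions of $(B^1,B^2)$, and the graphs under $P_0$ and $P_1$ are not isomorphic. This proves the claim. ∎

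### Proof of Theorem 5.1

By the chain rule, $D\Phi^e(0)$ consists of the columns $B^e_j$, $j\in S_e$, of $B^e=G^eM$. We work on the event (6), where these columns are nonzero and pairwise non-collinear. It suffices to recover the matrices $B^e$ up to a common scaling and permutation of the columns. The proof of Theorem 4.3 then applies.

*Removing the noise.* The law $P$ of $\Phi^e(\varepsilon)$ has an atom. Suppose that $P*\mathcal N(0,\Sigma)=P'*\mathcal N(0,\Sigma')$, where $P'$ also has an atom. If $y^\top\Sigma y>y^\top\Sigma'y$ for some $y$, then the projection of $P'$ on $y$ is a convolution with a nondegenerate Gaussian. It then has no atom, which is a contradiction. By symmetry $\Sigma=\Sigma'$, and so $P=P'$. Thus the marginal determines $P$.

*Isolating single errors.* Decompose $P$ according to the set $T\subseteq S_e$ of nonzero errors. Let $|T|\ge2$. Some $2\times2$ minor of the Jacobian of $\Phi^e$ on $\mathbb R^T$ is nonzero at the origin. By analyticity it is nonzero almost everywhere. Near such a point, two coordinates of $\Phi^e$ form a submersion to $\mathbb R^2$.

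A set of two-dimensional Hausdorff measure zero projects to a Lebesgue null set of $\mathbb R^2$, and submersions pull null sets back to null sets. Hence the terms with $|T|\ge2$ vanish on every such set. The terms with $|T|\le1$ are carried by one such set, the image of the star. So $P$ determines their sum $P_{\le1}$.

*Matching.* By (N1) and (N2), the support of $P_{\le1}$ is homeomorphic to the star, and its only atom is $x_*^e=\Phi^e(0)$. Removing this point leaves one arc for each $j\in S_e$. The mass of that arc divided by the mass of the atom is $\pi_j/(1-\pi_j)$. These ratios identify the arcs of the same node in different domains.

*Differentiating.* For $p\in(0,1)$, let $x_j^e(p)$ be the point of the arc that cuts off a fraction $p$ of its mass, starting from $x_*^e$. Then $x_j^e(p)=\Phi^e(q_j(p)\mathbf e_j)$, where $q_j$ is the quantile function of the nonzero part of $\varepsilon_j$. This function is the same in all domains.

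Stack the vectors $x_j^e(p)-x_*^e$ over $e$, with zeros where $j\notin S_e$, and normalize to unit length. As $p\downarrow0$, the result converges to the normalized stacked column $(B_j^e)_{e\in[m]}$. ∎

### Proof of Theorem 6.1

Call a quantity *moderate* if it is at most $h^{O(r)}$. Note that $r=O(\log h/\log d)$ and $d^r\le h^5$. Fix a domain.

*Conditioning.* The entries of a row of $B^e$ are sub-Gaussian with norm $O(1)$. Let $P$ be the correlation matrix of $Q_e$ on $S_e$. Its eigenvalues are at least $c$, and its absolute row sums are at most $C$. Let $\widehat P$ be the Gram matrix of the vectors $B_j^e/\sqrt{d(Q_e)_{jj}}$.

By Bernstein's inequality, with probability at least $1-1/h$,
$$\|\widehat P-P\|_{\max}\le\mu=C\sqrt{\log h/d}.$$
Since $d\ge\log^4h$, for large $h$ we have $2\mu\le d^{-1/3}$ and $r\mu=o(1)$.

The Gram matrix of the $r$-th tensor powers is the entrywise power $\widehat P^{\circ r}$. We have $|\widehat P_{st}^r-P_{st}^r|\le r\mu(|P_{st}|+\mu)^{r-1}$. Treating the entries with $|P_{st}|\ge\mu$ and $|P_{st}|<\mu$ separately, each absolute row sum of $\widehat P^{\circ r}-P^{\circ r}$ is at most
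$$r\mu\big(2C(1+\mu)^{r}+h(2\mu)^{r-1}\big)=o(1).$$
Here $h(2\mu)^{r-1}\le1$ by the choice of $r$. The Schur product theorem gives $P^{\circ r}=P\circ P^{\circ(r-1)}\succeq cI$. Hence $\widehat P^{\circ r}\succeq cI/2$.

We use the notation from the proof of Proposition 3.1. By the last bound and (C5), the norms of $V,V^+,T_0,T_0^+,T_v$ and $\Pi_j$ are moderate. The $2\times2$ principal submatrices of $\widehat P$ have eigenvalues at least $c/2$, so $\|\tilde b_j\|$ and $\|\tilde b_i-\tilde b_j\|$ are at least $h^{-O(1)}$. With probability $1-O(1/h)$ over $\theta$, we therefore have $\|\theta\|\le h$, and the numbers $0$ and $\langle\theta,\tilde b_j\rangle$ are pairwise at least $h^{-O(1)}$ apart.

*Sampling error.* A cumulant of order $p\le2r+1$ is a sum of at most $p^p$ products of moments. Each product has total order $p$ and a coefficient of size at most $p!$. Each coordinate of $X^e$ has $L^{2p}$-norm $h^{O(1)}$, and there are $h^{O(1)}$ moments to estimate. By Chebyshev's inequality, with probability $1-O(1/h)$ all plug-in estimates $\widehat T_0,\widehat T_v$ have spectral error at most $\eta=h^{O(r)}/\sqrt n$. Taking $n=h^{Cr}$ makes $\eta$ smaller than any prescribed power of $h^{-r}$.

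*Stability.* Discard the singular values of $\widehat T_0$ below $\sqrt\eta$. This leaves rank exactly $|S_e|$. For matrices of equal rank, $\|Y^+-Y'^+\|\le2\|Y^+\|\|Y'^+\|\|Y-Y'\|$ (Wedin, 1973). So each $N_v$ is estimated within $h^{O(r)}\eta$.

Around each eigenvalue of $\sum_v\theta_vN_v$, draw a circle whose radius is a third of the smallest gap. The resolvent has moderate norm on these circles, because the spectral projectors do. By the contour formula for spectral projectors, the $|S_e|$ estimated eigenvalues of largest modulus are simple, and their projectors are within $h^{O(r)}\eta$ of the $\Pi_j$. The same bound follows for the columns $\tilde b_j$ and the labels $\omega_j$. By (C5), it is correct to match labels that differ by less than $h^{-Kr}/2$.

The entries of $B^e$ and the factors $t_j^{\pm1}$ are at most $h^{O(1)}$, and the median is 1-Lipschitz in the maximum norm. So using the estimated columns adds at most $h^{O(r)}\eta$ to the error in (6). This is negligible because $\beta\gamma\ge h^{-1/2}$. The proof of Theorem 4.3 with $\delta=1/h$ completes the argument. All matrices and linear programs have size $h^{O(1)}$, so the number of operations is $h^{O(r)}$. ∎

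### Proof of Theorem 6.2

We first bound the distance between two models by the distance between their cumulants.

**Lemma A.1.** *Let $\varepsilon_j$ be independent centered Poisson variables with rates $\nu_j$, and let $\xi$ be an independent standard Gaussian vector. Let $P$ be the law of $\sum_jy_j\varepsilon_j+\xi$, and put $U_q=\sum_j\nu_jy_j^{\otimes q}$. Define $P'$ and $U'_q$ from vectors $y'_j$ in the same way. Then*
$$\|P-P'\|_{L^1}^2\le\sum_{q\ge2}\|U_q-U_q'\|_F^2/q!.$$

*Proof.* Let $\varphi$ be the standard Gaussian density. The characteristic function of $P$ is $e^\psi\widehat\varphi$, where
$$\psi(t)=\sum_j\nu_j\big(e^{\mathrm i\langle t,y_j\rangle}-1-\mathrm i\langle t,y_j\rangle\big).$$
The product $\psi\widehat\varphi$ is the Fourier transform of
$$f(x)=\sum_j\nu_j\big(\varphi(x-y_j)-\varphi(x)-\langle x,y_j\rangle\varphi(x)\big).$$
Now $e^\psi-e^{\psi'}=(\psi-\psi')\int_0^1e^{s\psi+(1-s)\psi'}ds$. By infinite divisibility, the integral is a characteristic function. So $P-P'$ is the convolution of $f-f'$ with a probability measure, and
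$$\|P-P'\|_{L^1}\le\|f-f'\|_{L^1}\le\|(f-f')/\varphi\|_{L^2(\varphi)}.$$
The generating function of the Hermite tensors gives $f/\varphi=\sum_{q\ge2}\langle\mathrm{He}_q,U_q\rangle/q!$. Terms of different order are orthogonal in $L^2(\varphi)$, and $\|\langle\mathrm{He}_q,U\rangle\|^2=q!\,\|U\|_F^2$ for symmetric $U$. ∎

*The family.* For each $\mathcal J\subseteq\{2,\dots,\lfloor\sqrt h\rfloor\}$, take disjoint directed paths, one on $k$ nodes for each $k\in\mathcal J$. Leave the other nodes isolated. This gives $2^{\lfloor\sqrt h\rfloor-1}$ non-isomorphic graphs.

Give all edges weight $1/2$, and let the entries of $G$ be independent uniform signs. Use centered Poisson errors with rates $\nu_j=1+j/h$, and noise $\mathcal N(0,hI)$. The noise has the same order of variance as the signal. Here $t_j=1$, $\omega_j=\nu_j$ and $\tau_i=-2$. So (C1)–(C5) hold with $\beta=1/2$, $\gamma=1$ and an absolute constant $K$.

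*Covering the possible laws.* The vector $X/\sqrt h$ has the form in Lemma A.1, with $y_j=B_j/\sqrt h$. The assumption on $n$ forces $d\le h^{1/48}$. Hence $\|y_j\|^2\le4d/h\le h^{-1/2}$ and $\|U_q\|_F\le2h^{1-q/4}$.

Let $p=\lfloor\log h/(4\log d)\rfloor$. The tensors $U_2,\dots,U_p$ have at most $2d^p\le2h^{1/4}$ entries in total, and each entry lies in $[-2h,2h]$. Partition their range into cubes of side $h^{-p}$. The number of cubes is at most
$$(5h^{p+1})^{2h^{1/4}}=\exp\big(O(h^{1/4}\log^2h)\big).$$
If two pairs $(\mathcal J,G)$ fall in the same cube, Lemma A.1 bounds the $L^1$-distance of their laws by
$$\sqrt{2h^{1/4}}\,h^{-p}+4h^{1-p/4}\le5h^{1-p/4}.$$
The laws of $n$ samples then have total variation distance at most $3nh^{1-p/4}\le3h^{-7/4}$.

*Counting.* Choose one representative law in each occupied cube. Under a fixed representative, the probabilities of the possible outputs of an estimator sum to at most one. Averaged over $\mathcal J$ and $G$, the success probability is therefore at most
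$$\frac{\exp\big(O(h^{1/4}\log^2h)\big)}{2^{\lfloor\sqrt h\rfloor-1}}+3h^{-7/4}=o(1).\qquad∎$$

## B Discussion of the Assumptions

With infinitely many observed variables, the law of a row of each $B^e$ is known. In this limit we can say exactly when the graph is determined. Let $S_e=\mathcal H$ for all $e$, and let the weights be independent with finite positive variances. Call two nodes $i,j$ *tied* if their weights are Gaussian in every domain and $\lambda_i^e/\lambda_j^e$ does not depend on $e$.

**Proposition B.1.** *Among acyclic models with independent weights, the laws of the rows determine $A$ if and only if no cover edge joins two tied nodes. If such an edge exists, another model with the same laws has this edge reversed.*

*Proof.* Let $A'$ be a second model with the same laws, and put $Y=M(I-A')$. In each domain, $g'=Y^\top g$ has independent coordinates. Write $\Lambda_e$ and $\Lambda'_e$ for the covariances of $g$ and $g'$. Then
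$$Y^{-1}=(\Lambda_e')^{-1}Y^\top\Lambda_e,\qquad Y(\Lambda'_e)^{-1}Y^\top=\Lambda_e^{-1}. \tag{7}$$

Suppose that $Y_{ik}Y_{jk}\ne0$ with $i\ne j$. By the first identity, $\lambda_i^e/\lambda_j^e$ does not depend on $e$. By the second, $Y_{il}Y_{jl}\ne0$ for some $l\ne k$. The Darmois–Skitovich theorem says that if two linear forms in independent variables are independent, then each variable that occurs in both is Gaussian (Kagan et al., 1973). Applied to $g'_k$ and $g'_l$, it shows that $i$ and $j$ are tied.

Assume that no cover edge joins tied nodes. Visit the nodes in a reverse topological order of $A'$. Suppose the visited set $F$ is closed under descendants in $\mathcal G$, and let $j$ be the next node. The $j$-th column of $I-A'$ is supported on $F\cup\{j\}$, so (4) gives $Y_{jj}=1$. If $j$ had a child in $\mathcal G$ outside $F$, then Case 2 in the proof of Lemma 4.2 would give a cover edge $j\to i$ with $Y_{ij}=a_{ij}\ne0$. Its ends would be tied, which is excluded.

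So $A$ and $A'$ have a common topological order, and $Y$ is lower triangular with unit diagonal in that order. By (7), $Y^{-1}$ is also upper triangular. Hence $Y=I$ and $A'=A$.

Conversely, let $j\to i$ be a cover edge with weight $a$ and tied ends. No ancestor of $i$ other than $j$ is a descendant of $j$, so there is a topological order in which $i$ directly follows $j$. The number $a'=a\lambda_i^e/(\lambda_j^e+a^2\lambda_i^e)$ does not depend on $e$. Define
$$W'_j=W_j+aW_i,\qquad W'_i=W_i-a'W_j',$$
and keep the other columns of $W$. The new weights $g_j'=g_j+ag_i$ and $g_i'=g_i-a'g_j'$ are jointly Gaussian and uncorrelated, so all new weights are independent. The matrix $W'$ has unit diagonal and is triangular once $i$ and $j$ are exchanged in the order. Thus $A'=I-W'$ is acyclic, yields the same rows, and contains the edge $i\to j$ with weight $a'\neq0$. ∎
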